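# Almost Sure Convergence Rate of DREM Parameter Estimators Using LTI Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how fast the dynamic regressor extension and mixing (DREM) estimator converges, for almost all choices of its first-order LTI filters, when the regressor is only known to be bounded, uniformly continuous and *persistently exciting* (PE). With $q\ge2$ parameters and at least $q$ filters, we prove that the error is $O(\exp(-ct/\log^K t))$ for some $c,K>0$. The logarithm cannot be removed. For each number of filters there is a smooth PE regressor for which *no* choice of poles gives exponential convergence. For bounded poles and a fixed window, the worst-case exponent $K$ grows linearly with the ratio between the size of the regressor and its level of integral excitation. The poles for which no exponent works form a set of Hausdorff dimension at most $q-2$ in the real case and $2(q-2)$ in the complex case, and both values are attained. The proofs combine a rigidity property of the extended regressor with a quantitative form of Coron's lemma.

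**Index Terms.** Parameter estimation, persistent excitation, adaptive control.

## I. Introduction

Let $\theta\in\mathbb R^q$, with $q\ge2$, be an unknown vector observed through the linear regression equation
$$y(t)=\phi^\top(t)\theta, \tag{1}$$
where $y$ is scalar and $\phi$ is bounded. The gradient estimator recovers $\theta$ exponentially fast [1] when $\phi$ is PE, that is, when
$$\int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\delta_0I_q,\qquad\forall t\ge0, \tag{2}$$
for some $T,\delta_0>0$.

The DREM estimator [2] filters (1) and then decouples it into $q$ scalar regressions. Yi and Ortega [3] proved that, with $q+1$ first-order LTI filters, it converges exponentially for almost all complex poles. Besides PE, they assume smoothness and a rank condition on the derivatives of $\phi$. We ask what rate their almost sure point of view yields *without* that condition.

We show that the rate is exponential up to a power of $\log t$, under an integral form of PE that holds for every bounded, uniformly continuous PE regressor (Proposition 2). We also show that this loss is unavoidable (Proposition 3). Together, the two results characterize the rates that hold almost surely for all such regressors (Corollary 1). They also give the exact worst-case dimension of the exceptional set of poles.

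*Notation.* $\mathbb C_{>0}$ is the open right half-plane. $A^{\mathsf H}$ and $A^+$ are the conjugate transpose and the pseudoinverse of $A$, and $|\lambda|_\infty:=\max_i|\lambda_i|$. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $d\in\{1,2\}$ is its real dimension. The *$\alpha$-content* of a set is the infimum of $\sum_i(\operatorname{diam}U_i)^\alpha$ over its countable covers. It is countably subadditive, and a set of zero $\alpha$-content has Hausdorff dimension at most $\alpha$. For complex analytic sets [4], "dimension" alone means complex dimension. The positive constants $c,C$ may change from line to line.

## II. DREM and Excitation Conditions

### A. The estimator

Take $\ell\ge q$ filters $\lambda_i/(p+\lambda_i)$, with $p:=d/dt$, as proposed by Lion [5]. We refer to $\lambda=\operatorname{col}(\lambda_1,\dots,\lambda_\ell)$ as the poles, and choose it in
$$\Omega:=\{\lambda\in\mathbb C_{>0}^\ell:\lambda_i\ne\lambda_j\text{ for }i\ne j\}\quad\text{or in}\quad\Omega_{\mathbb K}:=\Omega\cap\mathbb K^\ell.$$
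With $\Lambda:=\operatorname{diag}(\lambda_i)$ and zero initial conditions, the filters are
$$\dot\Phi=-\Lambda\Phi+\lambda\phi^\top,\qquad\dot Y=-\Lambda Y+\lambda y. \tag{3}$$
Following [3], put $\Delta_N:=\det(\Phi^{\mathsf H}\Phi)$ and $\mathcal Y_N:=\operatorname{adj}(\Phi^{\mathsf H}\Phi)\Phi^{\mathsf H}Y$, so that $\mathcal Y_N=\Delta_N\theta$. The estimator is
$$\dot{\hat\theta}_i=\gamma_i\Delta_N(\mathcal Y_{N,i}-\Delta_N\hat\theta_i),\qquad\gamma_i>0.$$
Its error $\tilde\theta:=\hat\theta-\theta$ satisfies
$$\tilde\theta_i(t)=e^{-\gamma_iE(t)}\tilde\theta_i(0),\qquad E(t):=\int_0^t\Delta_N^2(s)\,ds. \tag{4}$$
The convergence rate is therefore the growth rate of $E$.

### B. Earlier results

A badly chosen filter can destroy excitation. In [2], a particular second-order filter makes the determinant vanish for $\phi=\operatorname{col}(\sin t,\cos t)$. For the identification of LTI plants under periodic excitation, almost sure convergence was established in [6]. For general regressors, the closest results we know are the following.

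**Proposition 1.** Let $\phi$ be bounded.

- **C1** [7]. If (3) is replaced by Kreisselmeier's time-varying extension $\dot\Phi=-a\Phi+\phi\phi^\top$, $a>0$, then $\det\Phi$ is PE if and only if $\phi$ is PE.
- **C2** [3]. Let $\ell=q+1$, and let $\phi$ be PE and smooth with bounded derivatives. Suppose that every window $[t,t+T)$ contains an interval of fixed length $\delta_c$ on which the least singular value of $[\phi\ \dot\phi\ \cdots\ \phi^{(q-1)}]$ exceeds a fixed positive constant. Then $\Delta_N$ is PE for almost all $\lambda\in\Omega$.

The analysis in [3] treats DREM as a Kazantzis–Kravaris–Luenberger observer [8], [9]. In that theory, Coron's lemma [10], [8, Lemma 3.2] gives injectivity for almost all poles. It gives no lower bound as $t\to\infty$, and such a bound is what (4) requires.

### C. The standing assumption

Condition (2) alone allows arbitrarily fast oscillations, which the filters reject. For example, $\phi=\operatorname{col}(\cos t^2,\sin t^2)$ is PE, but $\Phi=O(1/t)$ for all poles. We exclude this with an integral form of PE of the kind introduced by Morgan and Narendra [11].

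**Assumption 1.** The regressor is measurable, $|\phi|\le M$, and there are $T,\delta>0$ such that
$$\max_{t\le a\le b\le t+T}\Big|\int_a^b\phi^\top(s)v\,ds\Big|\ge\delta|v|,\qquad\forall v\in\mathbb R^q, \tag{5}$$
for all $t\ge0$. We write $\chi:=MT/\delta\ge1$ and $T_1:=q^2T$.

Assumption 1 implies PE by the Cauchy–Schwarz inequality. Conversely, it holds for every bounded, uniformly continuous PE regressor. Indeed, for a unit vector $v$, (2) gives a point in each window where $|\phi^\top v|\ge\sqrt{\delta_0/T}$. By uniform continuity, $\phi^\top v$ keeps its sign and half of this size on an interval of fixed length.

## III. Two Properties of the Extended Regressor

We first place all time shifts of $\phi$ in one compact set. Let $\mathcal X$ consist of the functions $\psi\in L^\infty(\mathbb R;\mathbb R^q)$ with $|\psi|\le M$ that satisfy (5) for all $t\ge-T$. On this bounded set, weak-* convergence implies locally uniform convergence of primitives, so it preserves (5). Hence $\mathcal X$ is compact and metrizable in the weak-* topology.

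For $\psi\in\mathcal X$ and $z\in\mathbb C_{>0}$, define
$$f_\psi(t,z):=z\int_{-\infty}^te^{-z(t-s)}\psi(s)\,ds.$$
Let $\Phi_\psi(t,\lambda)$ be the matrix with rows $f_\psi^\top(t,\lambda_i)$. It solves the first differential equation in (3) with input $\psi$. Let $D_\psi(t,\lambda)$ be the vector of its $q\times q$ minors.

The map $D$ is jointly continuous in $(\psi,t,\lambda)$ and holomorphic in $\lambda$. It is Lipschitz in $t$, uniformly in $\psi$ and locally uniformly in $\lambda$. By Cauchy's formula, its $\lambda$-derivatives have the same properties.

Extend $\phi$ by zero to negative times. For $n\ge1$, put $\psi_n:=\phi(nT_1+\cdot)\in\mathcal X$ and $W_n:=[nT_1,(n+1)T_1]$. The Cauchy–Binet formula gives
$$\Delta_N(nT_1+t)=|D_{\psi_n}(t,\lambda)|^2. \tag{6}$$

The first property bounds the order to which the minors can vanish throughout a window.

**Lemma 1.** There is an absolute constant $C_1$ such that, for all $\psi\in\mathcal X$ and $\lambda\in\Omega$, some $\lambda$-derivative of $D_\psi(t,\lambda)$ of order at most $C_1q^3(\chi+T|\lambda|_\infty)$ is nonzero for some $t\in[0,T_1]$. Order zero is allowed.

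*Proof.* Let $N:=\lfloor C_1q^2(\chi+T|\lambda|_\infty)\rfloor$. We claim that there is $t\in\{0,T,\dots,q^2T\}$ such that, for each $i\le q$, the vectors $\partial_z^kf_\psi(t,\lambda_i)$, $0\le k\le N$, span $\mathbb C^q$.

Given the claim, choose $k_1,\dots,k_q\le N$ successively so that the vectors $\partial_z^{k_i}f_\psi(t,\lambda_i)$ are independent. Their determinant is a derivative of order at most $qN$ of the first minor. This proves the lemma.

Suppose that the claim is false. There are $q^2+1$ times and $q$ indices, so one index $i$ fails at $q+1$ times $t_0<\dots<t_q$. With $z:=\lambda_i$, there are nonzero $v_0,\dots,v_q\in\mathbb C^q$ such that
$$\int_{-\infty}^{t_j}s^ke^{zs}\psi^\top(s)v_j\,ds=0,\qquad0\le k\le N.$$
Take a nontrivial relation $\sum_jc_jv_j=0$ and set
$$u:=\sum_{j=0}^qc_j\,\psi^\top v_j\,\mathbf 1_{(-\infty,t_j]}.$$
This function vanishes outside $[t_0,t_q]\subset[0,T_1]$, and
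$$\int_0^{T_1}s^ke^{zs}u(s)\,ds=0,\qquad0\le k\le N. \tag{7}$$

On $(t_{j-1},t_j]$ we have $u=\psi^\top b_j$, where $b_j:=\sum_{k\ge j}c_kv_k$. The largest $j$ with $c_j\ne0$ is at least $1$ and has $b_j\ne0$. We may therefore normalize $\max_j|b_j|=1$, so that $|u|\le M$. Applying (5) to the real or imaginary part of a unit vector $b_j$ gives an interval $I\subset[0,T_1]$ with $|\int_Iu|\ge\delta/2$.

Let $n:=\lfloor N/2\rfloor$. For $C_1$ large, $n\ge10|z|T_1$. Jackson's theorem in $L^1$ [12, Ch. 7] gives a polynomial $P$ of degree at most $n$ with $\|\mathbf 1_I-P\|_{L^1[0,T_1]}\le CT_1/n$, where $C$ is absolute. The Taylor polynomial $S$ of $e^{-zs}$ of degree $n$ satisfies, on $[0,T_1]$,
$$|1-e^{zs}S(s)|\le e^{2|z|T_1}\frac{(|z|T_1)^{n+1}}{(n+1)!}\le e^{n/5}(e/10)^{n+1}\le2^{-n}.$$
Since $\deg(SP)\le N$, (7) yields
$$\frac\delta2\le\Big|\int_0^{T_1}u\,(\mathbf 1_I-e^{zs}SP)\,ds\Big|\le\frac{CMT_1}{n}.$$
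Thus $n\le Cq^2\chi$ with $C$ absolute, which is false for $C_1$ large. ∎

The second property says that a loss of rank throughout a window forces the loss of *two* ranks at one of finitely many times. Its part (ii) is a nonsmooth version of the classical fact that functions with zero Wronskian are dependent on some subinterval [13].

**Lemma 2.** Let $\psi\in\mathcal X$.

(i) For $t\ge0$ and $0\le k<q$, the analytic set $S_k(t):=\{\lambda\in\Omega:\operatorname{rank}\Phi_\psi(t,\lambda)\le k\}$ has dimension at most $k$.

(ii) Let $\lambda\in\Omega$, and suppose that $\Phi_\psi(\cdot,\lambda)$ has constant rank less than $q$ on a compact interval $I$. Then its kernel is constant on $I$, and $\psi^\top v=0$ a.e. on $I$ for every $v$ in this kernel.

(iii) The analytic set $Z_\psi:=\{\lambda\in\Omega:D_\psi(t,\lambda)=0\ \forall t\in[0,T_1]\}$ has dimension at most $q-2$.

*Proof.* (i) For nonzero $v\in\mathbb C^q$, the function $\psi^\top v$ does not vanish a.e. on $[-T,0]$. By uniqueness of the Laplace transform, $f_\psi^\top(t,\cdot)v$ has at most countably many zeros.

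Suppose that $S_k(t)$ contains a complex manifold of dimension greater than $k$. Near a point of this manifold where the rank is largest, all rows lie in the span of the rows indexed by a fixed set $J$, with $|J|\le k$. The projection of this piece onto $(\lambda_i)_{i\in J}$ has an uncountable fiber. On that fiber the rows in $J$ are fixed, so they annihilate a fixed $v\ne0$. Every $\lambda_i$ is then a zero of $f_\psi^\top(t,\cdot)v$. Hence the fiber is countable, a contradiction.

(ii) Write $\Phi$ for $\Phi_\psi$. Since the rank is constant, $\Phi^+$ and $\Pi:=I_q-\Phi^+\Phi$ are Lipschitz on $I$. Differentiating $\Phi\Pi=0$ gives
$$\lambda\,\psi^\top\Pi=-\Phi\dot\Pi\quad\text{a.e.}$$
Suppose that $A:=\{t\in I:\psi^\top\Pi\ne0\}$ has positive measure. Then $\lambda\in\operatorname{range}\Phi(t)$ for a.e. $t\in A$.

Let $b$ be any constant vector with this property, and put $\xi:=\Phi^+b$. The Lipschitz function $\Phi\xi-b$ vanishes a.e. on $A$, hence so does its derivative. Therefore
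$$\Lambda b=\lambda\,\psi^\top\xi+\Phi\dot\xi\quad\text{a.e. on }A,$$
and $\Lambda b$ has the same property. By induction, the range contains $\lambda,\Lambda\lambda,\dots,\Lambda^{\ell-1}\lambda$ for a.e. $t\in A$. These vectors span $\mathbb C^\ell$, because the $\lambda_i$ are distinct and nonzero. This contradicts $\operatorname{rank}\Phi<q\le\ell$.

Thus $\psi^\top=\psi^\top\Phi^+\Phi$ a.e., and $\dot\Phi=(-\Lambda+\lambda\psi^\top\Phi^+)\Phi$. Both claims follow.

(iii) For $v\ne0$, let $\sigma(v)$ be the largest $\sigma\ge0$ such that $\psi^\top v=0$ a.e. on $[0,\sigma]$. By (5), $\sigma(v)<T$. Vectors with distinct values of $\sigma$ are linearly independent, so $\sigma$ takes at most $q$ values. These values do not depend on $\lambda$.

Let $\lambda\in Z_\psi$ and $0\ne v\in\ker\Phi(0)$. By (3), $\Phi(\sigma(v))v=0$. If $\Phi(\sigma(v))$ had rank $q-1$, the rank would remain $q-1$ on some interval $[\sigma(v),\sigma(v)+\eta]$. By (ii), $\psi^\top v$ would vanish a.e. there, contrary to the definition of $\sigma(v)$. Hence $\lambda\in S_{q-2}(\sigma(v))$. So $Z_\psi$ lies in a union of at most $q$ sets $S_{q-2}(t)$, and (i) applies. ∎

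## IV. Main Result

The next proposition describes how much of the PE property passes from $\phi$ to $\Delta_N$.

**Proposition 2.** Let $\ell\ge q\ge2$, and let $\phi$ satisfy Assumption 1. The following statements hold for both $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$.

- **P1.** For almost all $\lambda\in\Omega_{\mathbb K}$ there is $c>0$ such that
$$\frac1h\int_t^{t+h}\Delta_N^2(s)\,ds\ge\frac{c}{\big[(1+t/h)\log(e+h)\big]^K},\qquad\forall t\ge0,\ \forall h\ge2T_1. \tag{8}$$
Here $K=C_0q^3(\chi+T|\lambda|_\infty)$, and $C_0$ is an absolute constant. In particular,
$$|\tilde\theta_i(t)|\le\exp\Big(-\frac{\gamma_i\,c\,t}{\log^K(e+t)}\Big)|\tilde\theta_i(0)|,\qquad t\ge2T_1.$$

- **P2.** Outside a subset of $\Omega_{\mathbb K}$ of Hausdorff dimension at most $d(q-2)$, (8) holds for some $c,K>0$ depending on $\lambda$.

- **P3.** Outside a subset of Hausdorff dimension at most $d(q-1)+1$, there are $c,K>0$ depending on $\lambda$ such that $\Delta_N(t)\ge ct^{-K}$ for all $t\ge T_1$. This subset has measure zero if $\ell>q$ or $\mathbb K=\mathbb C$.

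- **P4.** Outside a subset of Hausdorff dimension at most $d(q-2)$, we have $\limsup_{t\to\infty}E(t)/t>0$.

*Proof.* We estimate the set of poles that are bad for most windows in a block, and then sum over dyadic blocks. Combining sublevel estimates with a summation of this kind is standard in metric Diophantine approximation; see, for example, [14].

It suffices to work in a compact set $Q\subset\Omega_{\mathbb K}$ on which $|\lambda|_\infty$ varies by a factor of at most two, since countably many such sets cover $\Omega_{\mathbb K}$.

For $j\ge0$, $k\ge1$ and $\epsilon\in(0,1]$, let $B_{jk}(\epsilon)$ be the set of $\lambda\in Q$ such that $\max_{W_n}\Delta_N\le\epsilon^2$ for at least half of the integers $n\in[k2^j,(k+1)2^j)$.

*Step 1: Summation over blocks.* Suppose that an outer measure $\mathfrak m$ satisfies
$$\mathfrak m(B_{jk}(\epsilon))\le C\epsilon^\kappa \tag{9}$$
with $C,\kappa>0$ independent of $j,k,\epsilon$. We show that (8) then holds with $K=10/\kappa$ outside an $\mathfrak m$-null subset of $Q$.

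For $\eta\in(0,1]$, put $\epsilon_{jk}:=\eta[(j+1)k]^{-2/\kappa}$. By (9),
$$\mathfrak m\Big(\bigcup_{j,k}B_{jk}(\epsilon_{jk})\Big)\le C\eta^\kappa.$$
Thus $\mathfrak m$-almost every $\lambda\in Q$ avoids this union for some $\eta$. Fix such a pair $\lambda,\eta$.

By (6), $\sqrt{\Delta_N}$ is Lipschitz in time. Hence $\max_{W_n}\Delta_N>\epsilon^2$ implies $\int_{W_n}\Delta_N^2\ge c\epsilon^5$. It follows that, for all $j$ and $k$,
$$\int_{k2^jT_1}^{(k+1)2^jT_1}\Delta_N^2(s)\,ds\ge c\,2^j\eta^5[(j+1)k]^{-10/\kappa}. \tag{10}$$

Given $t\ge0$ and $h\ge2T_1$, choose $j$ with $h/4<2^jT_1\le h/2$, and set $k:=\lfloor t/(2^jT_1)\rfloor+1$. The interval in (10) lies in $[t,t+h]$. Moreover, $k\le1+4t/h$ and $j+1\le C\log(e+h)$. This gives (8).

*Step 2: Proof of P1.* Let $\nu$ be the maximum over $Q$ of the bound in Lemma 1. We claim that, uniformly in $\psi\in\mathcal X$,
$$\operatorname{vol}\Big\{\lambda\in Q:\max_{0\le t\le T_1}|D_\psi(t,\lambda)|\le\epsilon\Big\}\le C\epsilon^{1/\nu}, \tag{11}$$
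where $\operatorname{vol}$ is Lebesgue measure on $\mathbb K^\ell$.

Fix $(\psi^0,\lambda^0)\in\mathcal X\times Q$. A nonzero homogeneous polynomial does not vanish on all of $\mathbb R^\ell$. So Lemma 1 gives a time $t$, an order $k\le\nu$ and a real direction $\xi$ with $\partial_\xi^kD_{\psi^0}(t,\lambda^0)\ne0$. By continuity, the real or imaginary part $g$ of one component of $D_\psi(t,\cdot)$ satisfies $|\partial_\xi^kg|\ge c$ on a ball around $\lambda^0$, for all $\psi$ near $\psi^0$.

If $k=0$, the set in (11) misses this ball for small $\epsilon$. If $k\ge1$, we use the one-variable sublevel estimate [15]: a real $C^k$ function with $|g^{(k)}|\ge c$ on an interval satisfies $|g|\le\epsilon$ on a set of length at most $C_k(\epsilon/c)^{1/k}$. Applying it on lines parallel to $\xi$ and using Fubini's theorem gives (11) locally. Compactness of $\mathcal X\times Q$ gives the claim.

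By (6), (11) and Markov's inequality, (9) holds for Lebesgue measure with $\kappa=1/\nu$. Step 1 proves P1, with $C_0=20C_1$.

*Step 3: Proof of P2.* Fix $\alpha>d(q-2)$. Apply Lemma 3 of the Appendix to $G(\psi,\lambda):=D_\psi(\cdot,\lambda)$, which takes values in the Banach space of continuous vector functions on $[0,T_1]$. Its zero sets have dimension at most $q-2$ by Lemma 2(iii). We obtain (9) for the $\alpha$-content.

By Step 1, the poles in $Q$ for which (8) fails for all $c,K$ have zero $\alpha$-content. Since $\alpha>d(q-2)$ is arbitrary, P2 follows.

*Step 4: Proof of P3.* Fix $\alpha>d(q-1)+1$. By Lemma 2(i), Lemma 3 applies to $G(\psi,\tau,\lambda):=D_\psi(\tau,\lambda)$ with $k=q-1$. Taking the list that consists of $\psi_n$ alone, we see that
$$\Big\{\lambda\in Q:\min_{W_n}\Delta_N\le\eta^2n^{-4/\kappa}\Big\}$$
has $\alpha$-content at most $C\eta^\kappa n^{-2}$. Summing over $n$ and letting $\eta\to0$ proves P3.

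*Step 5: Proof of P4.* The empirical measures of $\psi_1,\dots,\psi_n$ converge weakly, along a subsequence, to a probability measure $\mu$ on $\mathcal X$. Along this subsequence, for every $\lambda$,
$$\frac{E((n+1)T_1)}n\longrightarrow\int_{\mathcal X}\int_0^{T_1}|D_\psi(t,\lambda)|^4\,dt\,d\mu(\psi).$$
Fix $\psi^*$ in the support of $\mu$. By continuity, the limit is positive for $\lambda\notin Z_{\psi^*}$. Apply Lemma 3 as in Step 3, to $\psi^*$ alone, and let $\epsilon\to0$. This shows that $Z_{\psi^*}\cap\Omega_{\mathbb K}$ has Hausdorff dimension at most $d(q-2)$. ∎

**Remark 1.** The case of $\ell=q$ real poles, for which [3] gives no guarantee, is included. In that case the usual scalar regressor $\Delta=\det\Phi$ satisfies $\Delta^2=\Delta_N\ge c\Delta_N^2$, because $\Delta_N$ is bounded. So P1, P2 and P4 also hold with $\Delta$ in place of $\Delta_N$.

**Remark 2.** Suppose that $E(t)/t$ has a limit for every $\lambda$, as it does for almost periodic regressors. Then P4 gives exponential convergence from $t=0$, outside a set of Hausdorff dimension at most $d(q-2)$. The logarithmic loss is thus an effect of nonstationarity.

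**Remark 3.** Statement P3 applies to the algebraic estimate $\hat\theta=\mathcal Y_N/\Delta_N$ discussed in [3]. If (1) contains an exponentially decaying perturbation, then $Y-\Phi\theta$ decays exponentially. For the poles covered by P3, division by $\Delta_N$ costs only a power of $t$, so this estimate converges exponentially.

**Remark 4.** Under the hypotheses on $\phi$ in C2, there are in fact no exceptional poles: $\Delta_N$ is PE for *every* $\lambda\in\Omega$ and every $\ell\ge q$.

Otherwise, there would be intervals $[t_n,t_n+\delta_c]$ as in C2, with $t_n\to\infty$, on which $\int\Delta_N^2\to0$. A subsequence of $\phi(t_n+\cdot)$ converges locally uniformly, with all derivatives, to some $\psi\in\mathcal X$. On $[0,\delta_c]$, this $\psi$ has a nonvanishing Wronskian and $D_\psi(\cdot,\lambda)=0$. The rank of $\Phi_\psi$ is constant on some subinterval, and Lemma 2(ii) gives a contradiction.

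## V. Worst-Case Examples

We now construct regressors showing that the bounds are sharp. In N1 and N2, the regressor is fixed *before* the poles are chosen.

**Proposition 3.** Let $\ell\ge q\ge2$. There is a constant $C_2=C_2(q,\ell)$ for which the following statements hold. All the regressors below are $C^\infty$, have bounded derivatives of every order, and satisfy Assumption 1.

- **N1.** For each $K\ge1$ there is a regressor with $T=q+1$ and $\chi\le C_2K$ such that, for every $\lambda\in\Omega$,
$$E(\tau_j)\le\tau_j/\log^K\tau_j$$
along some increasing sequence $\tau_j\to\infty$ with $\log\tau_{j+1}/\log\tau_j\to1$.

- **N2.** For each $K\ge1$ there is a regressor with $T=q+1$ and $\chi\le C_2K$ such that, for every $\lambda\in\Omega$ and $h>0$,
$$\liminf_{t\to\infty}\ t^K\max_{[t,t+h]}\Delta_N=0.$$

- **N3.** There is a periodic regressor for which $\Delta_N\equiv0$ on a submanifold of $\Omega_{\mathbb K}$ of real dimension $d(q-2)$.

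- **N4.** There is a periodic regressor for which the conclusion of P3 fails on a submanifold of $\Omega_{\mathbb K}$ of real dimension $d(q-1)+1$.

*Proof.* The first three examples excite one coordinate at a time, using pulses that leave almost no trace in the filters whose poles are near a given point $a$.

*The pulses.* Fix a smooth function $w$ supported in $(0,1)$, with $0\le w\le1$ and $\int w=1/2$. Let $m\ge1$ be an integer, and put $L:=2m\ell+1$. For $a\in\mathbb C^\ell$, choose real $c_0,\dots,c_{L-1}$ with $\max_k|c_k|=1$ such that
$$u_a(s):=\sum_{k=0}^{L-1}c_kw(Ls-k)$$
satisfies $\int_0^1s^je^{a_is}u_a(s)\,ds=0$ for $0\le j<m$ and $1\le i\le\ell$. This is possible because there are only $L-1$ real homogeneous equations. By Taylor's formula,
$$\Big|\int_0^1e^{\lambda_is}u_a(s)\,ds\Big|\le e^{|\lambda|+1}|\lambda-a|^m\qquad\text{if }|\lambda-a|\le1. \tag{12}$$

Take integers $0=t_0<t_1<\cdots$ and points $a^{(1)},a^{(2)},\ldots$ in $\mathbb C^\ell$. For each integer $k\in[t_{n-1},t_n)$, define
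$$\phi(t):=u_{a^{(n)}}(t-k)\,e_{1+(k\bmod q)},\qquad t\in[k,k+1), \tag{13}$$
where $e_1,\dots,e_q$ is the standard basis. This regressor is smooth with bounded derivatives. Every window of length $q+1$ contains a complete pulse in each coordinate, and every pulse contains a bump with integral $\pm1/(2L)$. Hence Assumption 1 holds with
$$M=1,\qquad T=q+1,\qquad\chi=2L\sqrt q\,(q+1). \tag{14}$$

Fix $\lambda\in\Omega$ and put $b:=\min_i\operatorname{Re}\lambda_i$. Suppose that $|\lambda-a^{(n)}|\le1$. Since $\Phi$ is bounded, (3) and (12) give, at the integers $k\in[t_{n-1},t_n]$,
$$\|\Phi(k)\|\le C\big(e^{-b(k-t_{n-1})}+|\lambda-a^{(n)}|^m\big),$$
with $C$ independent of $n$ and $k$. On $[k,k+1]$, only one column of $\Phi$ is driven, and the others are $O(\|\Phi(k)\|)$. As $q\ge2$, every maximal minor contains such a column. Therefore
$$\Delta_N(t)\le C\big(e^{-b(t-t_{n-1})}+|\lambda-a^{(n)}|^m\big),\qquad t\in[t_{n-1},t_n]. \tag{15}$$
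The same bound holds for $\Delta_N^2$, because $\Delta_N$ is bounded.

*Proof of N1 and N2.* Let $\Gamma_j$ be the set of points of $\mathbb C^\ell$ whose $2\ell$ real coordinates are multiples of $1/j$ in $[-j,j]$. It has $(2j^2+1)^{2\ell}$ elements. Let the sequence $a^{(n)}$ list $\Gamma_1,\Gamma_2,\ldots$ in turn. Take $m:=\lceil(4\ell+1)(2K+1)\rceil$. By (14), $\chi\le C_2K$.

For each $\lambda$ and all large $j$, the part of the list occupied by $\Gamma_j$ contains an index $n_j$ with $|\lambda-a^{(n_j)}|\le C/j$. Counting gives $n_j\sim cj^{4\ell+1}$. Consequently,
$$n_{j+1}/n_j\to1,\qquad|\lambda-a^{(n_j)}|^m\le Cn_j^{-2K-1}.$$

For N1, take $t_n:=2^{n^2}$ for $n\ge1$. When $n=n_j$, (15) gives
$$E(t_n)\le C\big(t_{n-1}+1+t_nn^{-2K-1}\big)=o(t_n/\log^Kt_n).$$
The times $\tau_j:=t_{n_j}$, for large $j$, have the required properties.

For N2, take $t_n:=n^2$. When $n=n_j$, (15) gives $\Delta_N\le Cn^{-2K-1}$ on all of $[n^2-n,n^2]$. This proves the claim.

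*Proof of N3.* In (13), take $m=1$ and $a^{(n)}\equiv a\in\Omega_{\mathbb R}$. Suppose that $\lambda_i=a_i$ for $i\le\ell-q+2$. The corresponding rows of $\Phi$ vanish at all integer times. Between integer times they are multiples of one coordinate vector. Hence $\operatorname{rank}\Phi\le1+(q-2)$ at all times, whatever the other $q-2$ poles are.

*Proof of N4.* Fix $a\in\Omega_{\mathbb R}$. For a smooth $1$-periodic $\psi$,
$$f_\psi(0,z)=\frac z{1-e^{-z}}\int_0^1e^{-zs}\psi(-s)\,ds.$$
Evaluation at zero and integration against $e^{-a_is}$ and $se^{-a_is}$ are linearly independent functionals on smooth periodic functions. Writing $\psi^{j}$ and $f^{j}$ for the components of $\psi$ and $f_\psi$, we can therefore choose $\psi$ so that, for all $i$,
$$\psi^{1}(0)=1,\qquad f^{1}(0,a_i)=0,\qquad\partial_zf^{1}(0,a_i)=1,\qquad f^{j}(0,a_i)=(a_i)^j\quad(2\le j\le q).$$
These conditions make the components of $\psi$ linearly independent. So $\phi:=\psi|_{[0,\infty)}$ is PE and satisfies Assumption 1.

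By the implicit function theorem, for small $(t,c)\in\mathbb R\times\mathbb K^{q-1}$ the equation
$$f^{1}(t,z)+\sum_{j=2}^qc_jf^{j}(t,z)=0$$
has a root $z=\lambda_i(t,c)\in\mathbb K$ near $a_i$. Since $\partial_tf^{1}(0,a_i)=a_i$, its differential at the origin is
$$\mathrm d\lambda_i=-a_i\,\mathrm dt-\sum_{j=2}^q(a_i)^j\,\mathrm dc_j.$$
The differential of $(t,c)\mapsto\lambda(t,c)$ is injective by the Vandermonde determinant. So this map parametrizes a manifold of real dimension $d(q-1)+1$.

For these poles, $\Phi_\psi(t+n,\lambda)$ is rank deficient for every integer $n$. Since $\Phi-\Phi_\psi$ decays exponentially, so does $\Delta_N(t+n)$. ∎

By N1, there is a smooth PE regressor for which the gradient estimator converges exponentially while, for every $\lambda\in\Omega$, the DREM estimator does not. In particular, the rank condition in C2 cannot simply be deleted.

For fixed $q,\ell$, $T=q+1$ and bounded poles, P1 and N1 show that the worst-case exponent has order $\chi$ as $\chi\to\infty$. We do not claim that the factor $q^3$ or the term $T|\lambda|_\infty$ is optimal. By N3 and N4, the dimensions in P2–P4 are attained.

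**Corollary 1.** Fix $\ell\ge q\ge2$, and let $r:[0,\infty)\to(0,\infty)$ be nonincreasing.

(i) If $r(t)\log^Kt\to0$ for every $K$, then for every regressor satisfying Assumption 1, $E(t)/(t\,r(t))\to\infty$ for almost all $\lambda\in\Omega_{\mathbb K}$.

(ii) Otherwise, there is a smooth regressor satisfying Assumption 1 for which $\liminf_{t\to\infty}E(t)/(t\,r(t))=0$ for every $\lambda\in\Omega$.

*Proof.* Part (i) follows from P1. In case (ii), there are $K_0\ge0$ and $s_i\to\infty$ with $r(s_i)\ge c\log^{-K_0}s_i$. Apply N1 with $K=K_0+1$. For each $\lambda$ and large $i$, choose $j$ with $\tau_j\le s_i<\tau_{j+1}$. Monotonicity of $r$ and $\log\tau_{j+1}/\log\tau_j\to1$ give $r(\tau_j)\ge c\log^{-K_0}\tau_j$. Hence $E(\tau_j)/(\tau_jr(\tau_j))\le C/\log\tau_j\to0$ along these indices. ∎

## Appendix

The lemma below is a quantitative counterpart of Coron's lemma. Differentiating until a simple zero appears is the idea of its proof in [8], [10], and the reduction to monic polynomials is a standard device for finite holomorphic maps. We add a choice of common scale and a count that is uniform over $\mathcal X$.

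**Lemma 3.** Let $G(\psi,\tau,\lambda)$ be a continuous map from $\mathcal X\times[0,T_1]\times\Omega$ to a complex Banach space. Assume that:

- $G$ is holomorphic in $\lambda$;
- $G$ is Lipschitz in $\tau$, uniformly in $\psi$ and locally uniformly in $\lambda$;
- the zero set of each $G(\psi,\tau,\cdot)$ has dimension at most $k<\ell$.

Put $\alpha_0:=dk$ if $G$ does not depend on $\tau$, and $\alpha_0:=dk+1$ otherwise. For every $\alpha>\alpha_0$ and compact $Q\subset\Omega_{\mathbb K}$, there are $C,\kappa>0$ with the following property. For any $\epsilon\in(0,1]$ and any nonempty finite list of elements of $\mathcal X$, the points belonging to
$$A_\psi:=\Big\{\lambda\in Q:\min_\tau\|G(\psi,\tau,\lambda)\|\le\epsilon\Big\}$$
for at least half of the $\psi$ in the list form a set of $\alpha$-content at most $C\epsilon^\kappa$.

*Proof.* We may assume that $\epsilon$ is small. Put $\bar k:=\ell-k$.

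*Step 1: Reduction to polynomials.* We work near a point $(\psi^0,\tau^0,\lambda^0)$ of the compact set $\mathcal X\times[0,T_1]\times Q$. If $G\ne0$ there, a neighborhood of this point contributes nothing for small $\epsilon$. So assume that $G=0$ there.

A positive-dimensional analytic germ loses a dimension when cut by a holomorphic function that vanishes identically on none of its finitely many irreducible components [4]. A generic *real* linear form in $\lambda-\lambda^0$ is such a function. Hence there are linear coordinates $(x,y)\in\mathbb C^{\bar k}\times\mathbb C^k$ for $\lambda-\lambda^0$, with real coefficients, in which $x=0$ is an isolated zero of $G(\psi^0,\tau^0,x,0)$.

Next cut the germ $(\mathbb C^{\bar k},0)$ successively by $\bar k$ continuous linear functionals of $G(\psi^0,\tau^0,x,0)$. At each stage the unsuitable functionals form finitely many proper subspaces, so a suitable one exists. Applying these functionals to $G$ gives a $\mathbb C^{\bar k}$-valued map $g$ such that $|g|\le C\|G\|$ and $g^0(x):=g(\psi^0,\tau^0,x,0)$ has an isolated zero at $0$. Let $\nu$ be its multiplicity.

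Choose a small ball $B$ around $0$ whose closure contains no other zero, and $\eta>0$ with $|g^0|\ge3\eta$ on $\partial B$. For $(\psi,\tau,y)$ near $(\psi^0,\tau^0,0)$, we have $|g-g^0|<\eta$ on $\partial B$. For $|w|\le\eta$, we use two facts from [16, Ch. I].

- By Rouché's theorem in several variables, $g=w$ has exactly $\nu$ solutions $x^{(1)},\dots,x^{(\nu)}$ in $B$, counted with multiplicity.
- By the logarithmic residue formula, for any polynomial $\varphi$ we have $\sum_i\varphi(x^{(i)})=\int_{\partial B}\varphi\,(g-w)^*\omega$. Here $\omega$ is the Bochner–Martinelli form, which is smooth away from the origin.

On $\partial B$ we have $|g-w|\ge\eta$. By Cauchy's estimates, $g$ and $\partial_xg$ are bounded and Lipschitz in $(y,\tau)$ there. So these integrals are bounded and Lipschitz in $(w,y,\tau)$, uniformly in $\psi$. By Newton's identities, so are the coefficients of
$$P_j(\zeta;w,y,\tau):=\prod_{i=1}^\nu\big(\zeta-x_j^{(i)}\big),\qquad1\le j\le\bar k.$$
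At a point where $\|G\|\le\epsilon$, we have $P_j(x_j;g,y,\tau)=0$. From now on we set $w=0$. The Lipschitz bound in $w$ then gives
$$|P_j(x_j)|\le C\epsilon,\qquad1\le j\le\bar k. \tag{16}$$

Finitely many of these neighborhoods cover $\mathcal X\times[0,T_1]\times Q$. Let $J$ be an integer that is at least $\bar k\nu$ for each of them.

*Step 2: A common scale.* Choose $\beta\in(0,1)$ so that $\alpha':=\alpha_0+\beta d\bar k<\alpha$. Put $\rho_i:=\epsilon^{\beta^{i+1}}$, so that $\rho_{i+1}=\rho_i^\beta$.

Consider a point satisfying (16). There are at most $J$ numbers $|P_j^{(n)}(x_j)|$ with $1\le j\le\bar k$ and $1\le n<\nu$. They all miss at least one of the $J+1$ disjoint intervals $(\rho_i,\rho_{i+1}]$, $0\le i\le J$. We say that the point has type $i$.

Since $|P_j(x_j)|\le\rho_0\le\rho_i$ and $P_j^{(\nu)}=\nu!\ge1$, for each $j$ there is $n_j<\nu$ with
$$|P_j^{(n_j)}(x_j)|\le\rho_i,\qquad|P_j^{(n_j+1)}(x_j)|>\rho_i^\beta. \tag{17}$$

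*Step 3: Covering the points of one type.* Fix $\psi$ and $i$, and write $\rho:=\rho_i$. For $\lambda\in Q$, the coordinates $x,y$ have entries in $\mathbb K$. Divide the range of $(y,\tau)$ into at most $C\rho^{-\alpha_0}$ cells of diameter at most $\rho$. Omit $\tau$ if $G$ does not depend on it.

In each cell, freeze the parameters at one point, and let $R$ be the frozen polynomial $P_j^{(n_j)}$. By (17), for small $\epsilon$,
$$|R(x_j)|\le C\rho,\qquad|R'(x_j)|\ge\rho^\beta/2.$$
The partial fraction expansion of $R'/R$ shows that $x_j$ is within $\nu|R(x_j)/R'(x_j)|\le C\rho^{1-\beta}$ of a root of $R$. For each cell and each $j$, there are at most $\nu^2$ such roots.

Consequently, the values of $\lambda$ at points of type $i$ meet at most
$$C\rho^{-\alpha_0}\rho^{-\beta d\bar k}=C\rho^{-\alpha'}$$
cubes of the standard half-open grid of mesh $\rho$ in $\mathbb K^\ell$. We say that $\psi$ *marks* these cubes. The constant does not depend on $\psi$.

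*Step 4: Counting over the list.* Suppose that $\lambda\in A_\psi$ for at least half of the list. Then, for some $i$, the cube of mesh $\rho_i$ containing $\lambda$ is marked by a fraction at least $1/(2J+2)$ of the list. By double counting, there are at most $C\rho_i^{-\alpha'}$ such cubes. The $\alpha$-content of the set in question is therefore at most
$$C\sum_{i=0}^J\rho_i^{\alpha-\alpha'}\le C\epsilon^\kappa,\qquad\kappa:=\beta^{J+1}(\alpha-\alpha').\qquad∎$$
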